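# THE NEWTON JACOBIAN AND THE DISTANCE TO DEGENERACY IN SYMMETRIC CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haeberly [11] proved that the Newton Jacobian of a mixed semidefinite–quadratic program is nonsingular at a solution exactly when that solution is strictly complementary and primal and dual nondegenerate. We prove a two-sided quantitative form of this theorem for every symmetric cone, of any rank $r$. Take the constraints orthonormal and scale the solution to norm one. Let $\sigma$ be the least singular value of the Jacobian after elimination of the linear equations, and let $\rho$ be the distance to the set of programs that have no strictly complementary, nondegenerate solution. Then
$$\frac{\rho^3}{11\sqrt r}\le\sigma\le 9\rho^{2/3},$$
whether or not the constraint matrices may be perturbed. Unless the cone is the product of an orthant and at most one quadratic cone, each bound is attained, up to an absolute constant, by programs with arbitrarily small $\rho$.

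## 1. Programs over Symmetric Cones

Let $E$ be a Euclidean Jordan algebra of rank $r$, with product $\circ$, identity $e$, inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$ and cone of squares $K$. We write $a\succeq b$ for $a-b\in K$, and give $E\times E$ the Euclidean product norm. Set $M(a)b=a\circ b$ and $Q(a)=2M(a)^2-M(a^2)$. These operators are self-adjoint. The following facts can be found in [9, Chapters III and IV].

- Every $a\in E$ has the form $\sum a_ie_i$, where $e_1,\dots,e_r$ is a Jordan frame. The $a_i$ are the eigenvalues of $a$, and its rank is the number of nonzero $a_i$. With $\|a\|_\infty=\max|a_i|$, we have $\|a\|_\infty\le\|a\|\le\sqrt r\,\|a\|_\infty$.
- A frame determines the orthogonal Peirce decomposition $E=\bigoplus_{i\le j}E_{ij}$, where $E_{ii}=\mathbb Re_i$. We write $E_{ji}=E_{ij}$. On $E_{ij}$ the operators $M(a)$ and $Q(a)$ act as the scalars $(a_i+a_j)/2$ and $a_ia_j$. In particular $\|a\circ b\|\le\|a\|_\infty\|b\|$.
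- If $a\in\operatorname{int}K$, then $Q(a)$ maps $K$ onto $K$ and preserves rank. If $p$ is an idempotent, then $Q(p)$ maps $K$ into $K$ and is the orthogonal projection onto the subalgebra $\{b:p\circ b=b\}$.
- If $i\ne j$ and $F\in E_{ij}$ has $\|F\|^2=2$, then $e_i,e_j,F$ span a copy of the real symmetric $2\times2$ matrices. In this copy $F$ is the matrix with zero diagonal and off-diagonal entries $1$.
- $E$ is a product of simple algebras, and all Peirce spaces of a simple algebra are nonzero. Simple factors of rank one give half-lines, and those of rank two give quadratic cones.

A pair $(x,z)\in K\times K$ is *complementary* if $\langle x,z\rangle=0$. For such pairs of elements of $K$, this is equivalent to $x\circ z=0$, and also to the existence of a common frame in which $x_iz_i=0$ for all $i$.

Let $\mathcal L\subset E$ be a subspace, let $P$ and $P^\perp$ be the orthogonal projections onto $\mathcal L$ and $\mathcal L^\perp$, and let $w\in E$. The *program* $(\mathcal L,w)$ is the dual pair
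$$\min\{\langle P^\perp w,x\rangle: Px=Pw,\ x\in K\},\qquad \min\{\langle Pw,z\rangle: P^\perp z=P^\perp w,\ z\in K\}.\tag{1.1}$$
The standard problem $\min\{\langle C,x\rangle:Ax=b,\ x\in K\}$, with the rows of $A$ orthonormal, corresponds to $\mathcal L=\operatorname{range}A^*$ and $w=A^*b+P^\perp C$. A *solution* is a pair $(x,z)\in K\times K$ satisfying
$$Px+P^\perp z=w,\qquad x\circ z=0.\tag{1.2}$$
A solution exists if both problems in (1.1) have feasible points in $\operatorname{int}K$ [14].

For symmetric matrices, (1.2) is the XZ+ZX Newton system of [2]. After elimination of the linear equation, its Jacobian at $(x,z)$ is
$$J:\mathcal L^\perp\times\mathcal L\to E,\qquad J(u,v)=z\circ u+x\circ v.\tag{1.3}$$
The two spaces have equal dimension. To a solution we attach the numbers
$$\sigma=\sigma_{\min}(J),\qquad \varepsilon=\lambda_{\min}(x+z),\qquad \Lambda=\lambda_{\max}(x+z),\qquad \nu=\|(x,z)\|=\|x\pm z\|.\tag{1.4}$$
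Thus $0\le\varepsilon\le\Lambda\le\nu$.

*Remark 1.1.* The mixed semidefinite–quadratic programs (SDQP) of [11] are obtained with $X\circ Z=(XZ+ZX)/2$ on semidefinite blocks and $x\circ z=\mathbf{Arw}(x)z$ on quadratic blocks. Dividing the quadratic blocks by $\sqrt2$ turns the inner product of [11] into ours. The singular values of $J$ in the two conventions differ by a factor of at most $2$, and condition (1.10) of [11] says that $\sigma>0$.

Eliminating the linear equations also affects only constants. Let $\nu=1$, so that $\sigma\le1$, and consider the full system
$$A\,\delta x=p,\qquad A^*\delta y+\delta z=q,\qquad z\circ\delta x+x\circ\delta z=f.$$
It is solved by $\delta x=A^*p+u$, $\delta z=q+v$, $\delta y=-Av$, where $J(u,v)=f-z\circ A^*p-x\circ q$. If $\sigma>0$, a right-hand side of norm one therefore has a solution of norm at most $1+\sqrt6/\sigma$. Together with the case $p=q=0$, this shows that the least singular value of the full Jacobian lies between $\sigma/4$ and $\sigma$.

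Two elementary properties of $K$ will be needed.

**Lemma 1.2.** *If $a\circ b=0$ and $a+b\in K$, then $a,b\in K$.*

*Proof.* We have $(a+b)^2=(a-b)^2$. Square roots in $K$ are unique, so $a+b=|a-b|$. Hence $2a$ and $2b$ are the elements $|a-b|\pm(a-b)$ of $K$. □

**Lemma 1.3.** *If $p$ is an idempotent, then $\operatorname{rank}Q(p)a\le\operatorname{rank}a$. If $a\succeq b$ and $b$ has $k$ positive eigenvalues, then $\operatorname{rank}a\ge k$.*

*Proof.* For $t>0$ the operator $Q(p+t(e-p))$ preserves rank, and rank cannot increase in the limit $t\to0$. For the second statement, let $p$ be the sum of the $k$ frame elements that carry the positive eigenvalues of $b$. Then $Q(p)a\succeq Q(p)b\succeq\tau p$ for some $\tau>0$, so $Q(p)a$ has rank $k$. □

## 2. Nondegeneracy and the Distance to Degeneracy

Alizadeh, Haeberly and Overton [1, 2] introduced nondegeneracy for semidefinite programs and showed that, together with strict complementarity, it makes $J$ nonsingular. Faybusovich [10] developed this theory for symmetric cones, and Haeberly [11] proved the equivalence for SDQP. Later equivalences concern nonsmooth Newton systems. Chan and Sun [4] showed that primal and dual nondegeneracy characterize the nonsingularity of Clarke's Jacobian, and Kong, Tunçel and Xiu [12] extended this to symmetric cones. Bao, Ding, Feng and Li [3] give versions on strata of fixed inertia, and Pataki [16] gives a normal form for the failure of strict complementarity. These results are qualitative. Our aim is to compare $\sigma$ with the size of the data perturbation needed to destroy the conditions. Earlier quantitative work is discussed in Remark 3.3.

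**Definition 2.1.** A solution $(x,z)$ is *strictly complementary* if $\operatorname{rank}x+\operatorname{rank}z=r$, that is, if $\varepsilon>0$. It is *primal nondegenerate* if $\mathcal L\cap\operatorname{span}(K\cap x^\perp)=0$, and *dual nondegenerate* if $\mathcal L^\perp\cap\operatorname{span}(K\cap z^\perp)=0$. A program is *regular* if it has a solution with all three properties.

For SDQP the two spans are the spaces $\mathcal T_X^\perp$ and $\mathcal T_Z^\perp$ of [11], so the definitions agree.

**Definition 2.2.** For a program $(\mathcal L,w)$ with solution $(x,z)$, let
$$\rho=\inf\{\|\hat w-w\|:(\mathcal L,\hat w)\text{ is not regular}\},$$
$$\rho_*=\inf\{\|\hat w-w\|+\nu\|\hat P-P\|:(\hat{\mathcal L},\hat w)\text{ is not regular}\}.$$
Here $\hat P$ is the orthogonal projection onto $\hat{\mathcal L}$, and operators carry the operator norm.

Thus $\rho$ allows changes in the right-hand side and the objective, while $\rho_*\le\rho$ also allows changes in the constraint matrices. Both distances, and all the numbers in (1.4), scale linearly when $(w,x,z)$ is multiplied by a positive number.

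The following notation is used for any strictly complementary solution. Choose a frame and a partition $\{1,\dots,r\}=I_1\cup I_0$ such that
$$x=\sum_{i\in I_1}s_ie_i,\qquad z=\sum_{j\in I_0}s_je_j,\qquad \varepsilon\le s_i\le\Lambda\quad(1\le i\le r).$$
For $k=0,1$, let $c_k=\sum_{i\in I_k}e_i$, and let $E_k$ be the sum of the $E_{ij}$ with $i,j\in I_k$. The spaces $E_{ij}$ with $i\in I_1$ and $j\in I_0$ are called *mixed*, and their sum is $E_{1/2}$. Components of $y\in E$ are written $y_{ij}$, or $y_1,y_{1/2},y_0$.

The face $K\cap z^\perp=K\cap E_1$ is the cone of squares of $E_1$, and $x$ lies in its relative interior. The same holds for $z$ and $K\cap x^\perp=K\cap E_0$. The nondegeneracy conditions therefore read
$$\mathcal L\cap E_0=0,\qquad \mathcal L^\perp\cap E_1=0.\tag{2.1}$$

**Lemma 2.3.** *A regular program has exactly one solution. Moreover, the following are equivalent:*

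(a) *the program is regular;*

(b) *it has a strictly complementary solution that is isolated among its solutions;*

(c) *it has a solution, and all its solutions are strictly complementary.*

*Proof.* Let $(x,z)$ have the three properties of Definition 2.1, and let $(x',z')$ be any solution. Then
$$0=\langle x'-x,z'-z\rangle=-\langle x',z\rangle-\langle x,z'\rangle,$$
so $x'\in E_1$ and $z'\in E_0$. By (2.1), $(x',z')=(x,z)$. Hence (a) implies (b) and (c).

Now let $(x,z)$ be a strictly complementary solution violating (2.1). By symmetry, assume $0\ne u\in\mathcal L^\perp\cap E_1$. Then $(x+tu,z)$ is a solution whenever $x+tu\in K\cap E_1$. This holds for small $|t|$, so $(x,z)$ is not isolated. Since $K$ contains no line, some $x+tu$ lies on the relative boundary of $K\cap E_1$, and this gives a solution that is not strictly complementary. Thus each of (b) and (c) implies (a). □

It is convenient to work with the adjoint $J^*y=(P^\perp(z\circ y),P(x\circ y))$. Put
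$$Ry=P(x\circ y)-P^\perp(z\circ y).$$
Then $\|Ry\|=\|J^*y\|$, so $\sigma=\min_{\|y\|=1}\|Ry\|$. The next lemma contains the qualitative theorem of [11]. Inequality (2.2) is a quantitative version of the orthogonality argument used there.

**Lemma 2.4.** *At every solution $\sigma\le\varepsilon$, and $\sigma>0$ if and only if the program is regular. At a strictly complementary solution, every $y\in E$ satisfies*
$$\frac14\sum_{i\in I_1,\,j\in I_0}s_is_j\|y_{ij}\|^2=\langle x\circ y,z\circ y\rangle\le\|Ry\|\,\|(x\circ y,z\circ y)\|.\tag{2.2}$$

*Proof.* Taking for $y$ an element of the common frame on which $x+z$ has eigenvalue $\varepsilon$ gives $\sigma\le\varepsilon$. If $\varepsilon=0$, then $\sigma=0$, and the program is not regular by Lemma 2.3.

Let $\varepsilon>0$. The equality in (2.2) follows from the Peirce decomposition. The inequality is Cauchy–Schwarz applied to
$$\langle x\circ y,z\circ y\rangle=\langle P(x\circ y),z\circ y\rangle+\langle x\circ y,P^\perp(z\circ y)\rangle.$$
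By (2.2), $Ry=0$ holds exactly when $y_{1/2}=0$, $x\circ y_1\in\mathcal L^\perp$ and $z\circ y_0\in\mathcal L$. Since $M(x)$ is invertible on $E_1$ and $M(z)$ is invertible on $E_0$, the map $R$ is injective if and only if (2.1) holds. □

For the rest of this section the program is regular. We rescale it by an automorphism of $K$, in the spirit of Nesterov and Todd [15], but at a boundary pair and with a scale that depends on $\sigma$. Let
$$\theta=\sqrt{\sigma\varepsilon},\qquad g=Q\Big(\sum_{i\in I_1}\sqrt{\theta/s_i}\;e_i+\sum_{j\in I_0}\sqrt{s_j/\theta}\;e_j\Big).$$
On $E_{ij}$ the operator $g$ acts as the scalar
$$\frac{\theta}{\sqrt{s_is_j}}\quad(i,j\in I_1),\qquad \sqrt{\frac{s_j}{s_i}}\quad(i\in I_1,\ j\in I_0),\qquad \frac{\sqrt{s_is_j}}{\theta}\quad(i,j\in I_0).\tag{2.3}$$
Since $\theta\le\varepsilon$, we have
$$gx=\theta c_1,\qquad g^{-1}z=\theta c_0,\qquad \|g\|,\ \|g^{-1}\|\le\Lambda/\theta.\tag{2.4}$$
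Write $d_{ij}=(s_i+s_j)/2$. The larger of $s_i,s_j$ is at least $d_{ij}$ and the smaller is at least $\varepsilon$, so
$$\frac{\theta^2}{s_is_j}\le\frac{\sigma}{d_{ij}}\le1.\tag{2.5}$$
Finally, let $\tilde{\mathcal L}=g^{-1}\mathcal L$, so that $\tilde{\mathcal L}^\perp=g\mathcal L^\perp$, and define
$$\tilde J:\tilde{\mathcal L}^\perp\times\tilde{\mathcal L}\to E,\qquad \tilde J(U,V)=c_0\circ U+c_1\circ V.$$
The rescaled program has Jacobian $\theta\tilde J$. It is well conditioned however small $\sigma$ may be.

**Lemma 2.5.** *The map $\tilde J$ is invertible and $\|\tilde J^{-1}\|\le5$.*

*Proof.* The operator $D=M(x+z)$ acts on $E_{ij}$ as $d_{ij}$ and commutes with $M(x)$. Hence $H=D^{-1}M(x)-P^\perp$ is self-adjoint. (The operator $D^{-1}M(x)$ is the derivative at $x-z$ of the projection onto $K$; compare [4, 12].) The map $(u,v)\mapsto u-v$ is an isometry of $\mathcal L^\perp\times\mathcal L$ onto $E$, and
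$$J(u,v)=-DH(u-v).$$
So every eigenvalue of $DH$ has modulus at least $\sigma$. The same is true of the similar operator $D^{1/2}HD^{1/2}$, which is self-adjoint. Therefore
$$\|D^{-1/2}J(u,v)\|\ge\sigma\|D^{-1/2}(u-v)\|\qquad\text{for }(u,v)\in\mathcal L^\perp\times\mathcal L.\tag{2.6}$$

In the same way, $\tilde J(U,V)=(\tilde P^\perp-M(c_1))(U-V)$, where $\tilde P^\perp$ is the orthogonal projection onto $\tilde{\mathcal L}^\perp$. It suffices to show that this self-adjoint operator has no eigenvalue $t$ with $|t|\le1/5$. Suppose that
$$c_0\circ U+c_1\circ V=t(U-V),\qquad 0\ne(U,V)\in\tilde{\mathcal L}^\perp\times\tilde{\mathcal L},\qquad |t|\le\tfrac15.$$
In components this says
$$V_1=\frac{t}{1+t}U_1,\qquad (1-2t)U_{1/2}+(1+2t)V_{1/2}=0,\qquad U_0=\frac{-t}{1-t}V_0.$$
Set $u=(1-2t)g^{-1}U\in\mathcal L^\perp$ and $v=(1+2t)gV\in\mathcal L$. Then $u-v\ne0$. On a mixed space, (2.3) gives
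$$J(u,v)_{ij}=\tfrac12(s_ju_{ij}+s_iv_{ij})=\tfrac12\sqrt{s_is_j}\,\big((1-2t)U_{ij}+(1+2t)V_{ij}\big)=0.$$
On the other Peirce spaces it gives
$$v_{ij}=\alpha(t)\frac{\theta^2}{s_is_j}u_{ij}\quad(i,j\in I_1),\qquad u_{ij}=\alpha(-t)\frac{\theta^2}{s_is_j}v_{ij}\quad(i,j\in I_0),$$
where
$$\alpha(t)=\frac{t(1+2t)}{(1+t)(1-2t)},\qquad |\alpha(t)|\le\frac7{18}\quad\text{for }|t|\le\frac15.$$

Let $i,j\in I_1$. By (2.5), $\|J(u,v)_{ij}\|=d_{ij}\|v_{ij}\|\le\frac7{18}\sigma\|u_{ij}\|$ and $\|(u-v)_{ij}\|\ge\frac{11}{18}\|u_{ij}\|$. For $i,j\in I_0$ the same estimates hold with $u$ and $v$ exchanged. Thus
$$\|J(u,v)_{ij}\|\le\tfrac7{11}\sigma\|(u-v)_{ij}\|$$
for all $i,j$, which contradicts (2.6). □

The last lemma bounds the first-order response of the rescaled solution to a change of the original data.

**Lemma 2.6.** *There is a linear map $S:E\to E\times E$ with $\|S\|\le\sqrt{3\Lambda/\sigma}$ such that, for every $\Delta\in E$, the pair $(U,V)=S\Delta$ satisfies*
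$$Pg^{-1}U+P^\perp gV=\Delta,\qquad c_0\circ U+c_1\circ V=0.$$

*Proof.* Let $y=R^{-1}\Delta$, so that $\|y\|\le\|\Delta\|/\sigma$, and set $U=g(x\circ y)$ and $V=-g^{-1}(z\circ y)$. The first equation holds by the definition of $R$. We have $U_0=0$ and $V_1=0$, and on mixed spaces $U_{ij}=-V_{ij}=\frac12\sqrt{s_is_j}\,y_{ij}$. This proves the second equation.

For $i,j\in I_1$, (2.3) and (2.5) give
$$\|U_{ij}\|^2=\frac{\theta^2d_{ij}^2}{s_is_j}\|y_{ij}\|^2\le\sigma\Lambda\|y_{ij}\|^2,$$
and the same bound holds for $V_{ij}$ when $i,j\in I_0$. Hence $\|U_1\|^2+\|V_0\|^2\le\Lambda\|\Delta\|^2/\sigma$.

The Peirce decomposition also gives $\|(x\circ y,z\circ y)\|\le\Lambda\|y\|$. So by (2.2),
$$\|U_{1/2}\|^2+\|V_{1/2}\|^2=2\langle x\circ y,z\circ y\rangle\le2\Lambda\|\Delta\|^2/\sigma.$$
Adding the two bounds completes the proof. □

## 3. Main Result

The main theorem replaces the equivalence of [11] by inequalities in both directions.

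**Theorem 3.1.** *Let $(x,z)$ be a solution of a program $(\mathcal L,w)$ over a symmetric cone of rank $r$. Then $\sigma\le\varepsilon$, $\rho_*\le\rho\le\varepsilon$, and*
$$\varepsilon\rho^2\le11\sqrt r\,\Lambda\nu\,\sigma,\tag{3.1}$$
$$\varepsilon\sigma^2\le625\,\Lambda\,\rho_*^2.\tag{3.2}$$
*In particular, if $\nu=1$, then*
$$\frac{\rho^3}{11\sqrt r}\le\sigma\le9\rho_*^{2/3}.\tag{3.3}$$

*Proof.* If the program is not regular, then $\sigma=\rho=\rho_*=0$ and there is nothing to prove. Assume that it is regular, so that $0<\sigma\le\varepsilon$ by Lemma 2.4.

Choose $i$ with $s_i=\varepsilon$, and subtract $\varepsilon e_i$ from $x$ if $i\in I_1$ and from $z$ otherwise. The resulting pair is complementary but not strictly so, and it solves a program $(\mathcal L,\hat w)$ with $\|\hat w-w\|\le\varepsilon$. Hence $\rho\le\varepsilon$ by Lemma 2.3. Since $\Lambda\le\nu$ and $625<9^3$, (3.3) follows from (3.1) and (3.2).

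*Proof of (3.1).* We may assume $\rho>0$. Choose $y$ with $\|y\|=1$ and $\|Ry\|=\sigma$, and put
$$m=\max(\|y_1\|_\infty,\|y_0\|_\infty),\qquad b=\|(x\circ y_{1/2},z\circ y_{1/2})\|,\qquad \beta=\max(\sigma,b).$$

Suppose $y_1\ne0$. There is a nonzero idempotent $f\in E_1$ with $y_1\circ f=\lambda f$ and $|\lambda|=\|y_1\|_\infty$. The number
$$\langle x+t\,x\circ y_1,f\rangle=(1+t\lambda)\langle x,f\rangle$$
vanishes at $t=-1/\lambda$. Hence $x+t\,x\circ y_1$ lies on the relative boundary of $K\cap E_1$ for some $t$ with $|t|\le1/\|y_1\|_\infty$. Together with $z$, it forms a solution of $(\mathcal L,w+tP(x\circ y_1))$ that is not strictly complementary. By Lemma 2.3,
$$\rho\|y_1\|_\infty\le\|P(x\circ y_1)\|\le\|P(x\circ y)\|+\|x\circ y_{1/2}\|\le2\beta.$$
The same argument applies to $z$ and $y_0$. Thus $m\le2\beta/\rho$.

Next,
$$b^2=\frac14\sum_{i\in I_1,\,j\in I_0}(s_i^2+s_j^2)\|y_{ij}\|^2\ge\frac{\varepsilon^2}{2}\|y_{1/2}\|^2.\tag{3.4}$$
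Using $\rho\le\varepsilon\le\nu$, we obtain
$$1=\|y\|^2\le rm^2+\frac{2b^2}{\varepsilon^2}\le\frac{6r\beta^2}{\rho^2},\qquad \|(x\circ y,z\circ y)\|^2\le m^2\nu^2+b^2\le\frac{5\beta^2\nu^2}{\rho^2}.\tag{3.5}$$
Since $s_i^2+s_j^2\le(2\Lambda/\varepsilon)s_is_j$, the identity in (3.4), together with (2.2) and (3.5), yields
$$b^2\le\frac{2\Lambda}{\varepsilon}\cdot\sigma\cdot\frac{\sqrt5\,\beta\nu}{\rho}.$$
The right side is at least $\sigma\beta\ge\sigma^2$, so it bounds $\beta^2$ as well. Therefore $\beta\le2\sqrt5\,\Lambda\nu\sigma/(\varepsilon\rho)$. By (3.5), $\rho\le\sqrt{6r}\,\beta$. As $2\sqrt{30}<11$, this proves (3.1).

*Proof of (3.2).* We must show that $(\hat{\mathcal L},\hat w)$ is regular whenever
$$\eta:=\|\hat w-w\|+\nu\|\hat P-P\|\le\frac{\sigma}{25}\sqrt{\frac{\varepsilon}{\Lambda}}.$$
By Lemma 2.6, this assumption gives
$$\|S\|\,\eta\le\frac{\sqrt3}{25}\,\theta\le\frac{\theta}{14}.\tag{3.6}$$
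For $\xi=(U,V)\in E\times E$, put
$$x'=x+g^{-1}U,\qquad z'=z+gV,\qquad \Delta(\xi)=\hat w-w-(\hat P-P)(x'-z').$$
By (2.4), the equations $\hat Px'+\hat P^\perp z'=\hat w$ and $(gx')\circ(g^{-1}z')=0$ can be written as
$$Pg^{-1}U+P^\perp gV=\Delta(\xi),\qquad \theta(c_0\circ U+c_1\circ V)+U\circ V=0.\tag{3.7}$$
The kernel of $(U,V)\mapsto Pg^{-1}U+P^\perp gV$ is $\tilde{\mathcal L}^\perp\times\tilde{\mathcal L}$. By Lemmas 2.5 and 2.6, (3.7) is therefore equivalent to $\xi=\Phi(\xi)$, where
$$\Phi(\xi)=S\Delta(\xi)-\theta^{-1}\tilde J^{-1}(U\circ V).$$

We have $\|\Delta(0)\|\le\eta$. By (2.4) and $\Lambda\le\nu$, the affine map $\Delta$ has Lipschitz constant at most $\sqrt2\,\eta/\theta$. So by (3.6), the map $\xi\mapsto S\Delta(\xi)$ has norm at most $\theta/14$ at the origin and Lipschitz constant at most $\sqrt2/14<1/9$. Also $\|U\circ V\|\le\|\xi\|^2/2$, and the derivative of $\xi\mapsto U\circ V$ has norm at most $\|\xi\|$. On the ball $\|\xi\|\le\theta/6$, Lemma 2.5 now gives
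$$\|\Phi(\xi)\|\le\Big(\frac1{14}+\frac1{54}+\frac5{72}\Big)\theta<\frac\theta6,\qquad \operatorname{Lip}\Phi\le\frac19+\frac56<1.$$
Thus $\Phi$ has exactly one fixed point in this ball, and it lies in the interior of the ball.

At the fixed point, $gx'+g^{-1}z'=\theta e+U+V\in\operatorname{int}K$. By Lemma 1.2, $(gx',g^{-1}z')$ is a strictly complementary pair. The operator $g$ is self-adjoint and preserves $K$ and rank, so $(x',z')$ is a strictly complementary solution of $(\hat{\mathcal L},\hat w)$. Conversely, every solution of this program is carried by $(g,g^{-1})$ to a complementary pair, and so yields a fixed point of $\Phi$. Hence $(x',z')$ is isolated, and the program is regular by Lemma 2.3. □

We call $K$ *elementary* if it is the product of an orthant, possibly trivial, and at most one quadratic cone. The cone of an SDQP is not elementary if it has a semidefinite block of order at least three, or two quadratic blocks of dimension at least three. Theorem 3.1 is sharp on each individual cone that is not elementary.

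**Theorem 3.2.** *There is an absolute constant $\gamma>0$ with the following property. Let $K$ be a symmetric cone of rank $r$ that is not elementary, and let $0<\delta\le\varepsilon\le1/(2r)$. Then there are two regular programs over $K$, both with $\lambda_{\min}(x+z)=\varepsilon$, $\Lambda=1$ and $1\le\nu\le2$, which satisfy respectively*
$$\rho_*\ge\gamma\delta,\qquad \sigma\le6\varepsilon\delta^2/\sqrt r,\tag{3.8}$$
$$\rho\le\delta\sqrt\varepsilon,\qquad \sigma\ge\delta/4.\tag{3.9}$$
*Hence (3.1) and (3.2) are attained up to absolute constants. Taking $\delta=\varepsilon$ and rescaling to $\nu=1$, the same is true of both bounds in (3.3), with $\rho$ arbitrarily small.*

*Proof.* The algebra $E$ has a simple factor of rank at least three, or two simple factors of rank two. So $r\ge3$, and there are a frame and indices $j_1,j_2\notin\{1,2\}$, possibly equal, such that $E_{1j_1}\ne0$ and $E_{2j_2}\ne0$. In each construction we specify $\mathcal L$ and a strictly complementary pair $(x,z)$, and we take $w=Px+P^\perp z$. The claims about $\varepsilon$, $\Lambda$ and $\nu$ can be read off from the formulas for $x$ and $z$.

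*Construction for (3.8).* Choose $F_i\in E_{ij_i}$ with $\|F_i\|^2=2$ for $i=1,2$. Let $I_0=\{j_1,j_2\}$, and let $q$ be the sum of the $n=r-2-|I_0|$ frame elements whose indices lie outside $\{1,2\}\cup I_0$. Set
$$x=e_1+e_2+2\varepsilon q,\qquad z=\varepsilon c_0,$$
$$T=e_1-e_2+\varepsilon q+\delta(F_1+F_2),\qquad \mathcal L^\perp=\mathbb RT\oplus E_0.$$
The vector $y=e_1-e_2+\frac12q+2\delta(F_1+F_2)$ satisfies $x\circ y=T$ and $z\circ y=\varepsilon\delta(F_1+F_2)$. Hence
$$\|Ry\|=\frac{4\varepsilon\delta^2}{\|T\|}\le2\sqrt2\,\varepsilon\delta^2,\qquad \|y\|^2\ge2+\frac n4\ge\frac r4.$$
This gives the bound on $\sigma$.

Now let $\eta=\|\hat w-w\|+\nu\|\hat P-P\|\le\gamma\delta$. We verify condition (c) of Lemma 2.3 for $(\hat{\mathcal L},\hat w)$. Below, $O(\eta)$ denotes a number or vector of norm at most an absolute constant times $\eta$, and $\gamma$ is chosen small in terms of these constants. For all $a,b\in E$,
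$$\big\|(\hat Pa+\hat P^\perp b-\hat w)-(Pa+P^\perp b-w)\big\|\le\eta\,(1+\|a-b\|).\tag{3.10}$$

The points $x^\circ=x+\varepsilon c_0$ and $z^\circ=\varepsilon e+n\varepsilon^2e_2$ are feasible for $(\mathcal L,w)$, because $x^\circ-x\in E_0$ and $z^\circ-z$ is orthogonal to $T$ and $E_0$. They have norm at most $3$ and satisfy $x^\circ,z^\circ\succeq\varepsilon e$ and $\langle x^\circ,z^\circ\rangle\le4\varepsilon$. By (3.10), the perturbed program has feasible points $\hat x=x^\circ+O(\eta)$ and $\hat z=z^\circ+O(\eta)$, with
$$\hat x,\hat z\succeq\tfrac12\varepsilon e,\qquad \langle\hat x,\hat z\rangle\le5\varepsilon.$$
In particular it has a solution.

Let $(x',z')$ be any solution. From $\langle x'-\hat x,z'-\hat z\rangle=0$ we get $\langle x',\hat z\rangle+\langle\hat x,z'\rangle\le5\varepsilon$, so $\operatorname{tr}x'+\operatorname{tr}z'\le10$. By (3.10) again,
$$P(x'-x)=O(\eta),\qquad P^\perp(z'-z)=O(\eta).$$
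Since $E_0\subset\mathcal L^\perp$, the second relation gives $Q(c_0)z'=\varepsilon c_0+O(\eta)$. Hence $\operatorname{rank}z'\ge|I_0|$ by Lemma 1.3. The first relation gives, for some real $t$,
$$x'=x+tT+Q(c_0)x'+O(\eta),\qquad Q(c_0)x'\in K.$$
Taking inner products with $e_1$ and $e_2$ shows that $|t|\le1+O(\eta)\le3/2$. In particular $(2+t)\varepsilon\ge\varepsilon/2$.

Suppose $t\ge0$. Because $e_1+\delta F_1+\delta^2e_{j_1}\in K$, we have
$$x'\succeq e_1+\tfrac12\varepsilon q+a-(t\delta^2+O(\eta))e,\qquad a=(1-t)e_2+t\delta F_2.\tag{3.11}$$
The element $a$ lies in the $2\times2$ matrix algebra spanned by $e_2,e_{j_2},F_2$, whose products with $e_1$ and $q$ vanish. Its larger eigenvalue in that algebra is at least
$$\max\{1-t,\ \tfrac12(1-t)+t\delta\}\ge\tfrac12\delta-O(\eta),$$
as one sees by treating $t\le1/2$ and $t\ge1/2$ separately. Moreover $t\delta^2\le\delta/4$, since $\delta\le1/6$. So the right side of (3.11) has at least $n+2$ positive eigenvalues, and $\operatorname{rank}x'\ge r-|I_0|$ by Lemma 1.3.

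For $t\le0$ the same argument applies, using $e_2-\delta F_2+\delta^2e_{j_2}\in K$ and $a=(1+t)e_1+t\delta F_1$. Thus every solution is strictly complementary. This proves $\rho_*\ge\gamma\delta$, and in particular $(\mathcal L,w)$ is regular.

*Construction for (3.9).* Renumber the frame so that $E_{12}\ne0$, and choose $F\in E_{12}$ with $\|F\|^2=2$. Set
$$x=e_1+\varepsilon e_2,\qquad z=e_3+\varepsilon\sum_{j\ge4}e_j,\qquad \mathcal L^\perp=\mathbb R(F+\delta e_3)\oplus(E_0\cap e_3^\perp).$$
The operators $M(x)$, $M(z)$ and $P$ preserve the plane spanned by $F$ and $e_3$, and also its orthogonal complement. On the complement, $Ry=x\circ y-z\circ y_0$, which has norm at least $\varepsilon\|y\|/2$. On the plane,
$$RF=\tfrac12(1+\varepsilon)PF,\qquad Re_3=-P^\perp e_3,\qquad \frac{\|PF\|}{\|F\|}=\|P^\perp e_3\|=\frac{\delta}{\sqrt{2+\delta^2}},$$
and $RF$ is orthogonal to $Re_3$. Hence $\sigma\ge\delta/4$, and the program is regular by Lemma 2.4.

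The pair $(x+\sqrt\varepsilon F,z)$ is complementary but not strictly so, and it solves $(\mathcal L,w+\sqrt\varepsilon PF)$. Therefore $\rho\le\sqrt\varepsilon\,\|PF\|\le\delta\sqrt\varepsilon$. □

Theorem 3.1 also applies to elementary cones, but we do not claim that it is sharp on each of them.

*Remark 3.3.* The closest quantitative predecessor is the work of Nayakkankuppam and Overton [13]. For regular semidefinite programs, they use Kantorovich's theorem to bound the change in the solution and to give a permissible size for data perturbations. When $\nu=1$, a direct Kantorovich argument for (1.2) requires a first Newton step, of order $\eta/\sigma$, to be small compared with $\sigma$. It thus covers perturbations of size $\eta$ up to order $\sigma^2$. Theorem 3.1 covers every $\eta<\sigma^{3/2}/25$, independently of the dimension, and (3.9) shows that the exponent $3/2$ is optimal. Error bounds and sensitivity estimates under strict complementarity are given by Ding and Udell [7]. We know of no earlier bound in the direction of (3.1) for a nonpolyhedral cone.

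The comparison of a condition number with a distance to ill-posedness is a general theme; see Demmel [6]. Renegar [17] uses the distance to infeasibility. The radius theorem of Dontchev, Lewis and Rockafellar [8] allows arbitrary linear perturbations of a mapping, which need not come from perturbations of a conic program. Definition 2.2 is closest to the distance to degeneracy of Cheung and Cucker [5] for linear programs. Letting $\delta\to0$ in (3.8) with $\varepsilon$ fixed shows that, on a cone that is not elementary, $\sigma$ is not comparable to this distance even when the eigenvalues of $x+z$ are held fixed.

*Remark 3.4.* By Lemma 2.3(c), inequality (3.1) can be used without any hypothesis of nondegeneracy. Suppose that $\nu=1$, that $\tau>0$, and that every program $(\mathcal L,\hat w)$ with $\|\hat w-w\|<\tau$ is solvable and has only strictly complementary solutions. Then
$$\|J^{-1}\|\le11\sqrt r\,\tau^{-3}.$$
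This gives an explicit region of quadratic convergence for Newton's method on (1.2). Consider an iterate that satisfies the linear equation and has error $\xi=(u,v)$ with $\|\xi\|\le\sigma/2$. The Jacobian $J_\xi$ at this iterate has least singular value at least $\sigma/2$, and the next error $\xi^+$ satisfies $J_\xi\xi^+=u\circ v$. Hence $\|\xi^+\|\le\|\xi\|^2/\sigma$. Newton's method therefore converges quadratically from every point that satisfies the linear equation and lies within $\tau^3/(22\sqrt r)$ of the solution.

## References

1. F. Alizadeh, J.-P. Haeberly, and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Mathematical Programming **77** (1997), 111–128.
2. F. Alizadeh, J.-P. Haeberly, and M. L. Overton, *Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results*, SIAM Journal on Optimization **8** (1998), 746–768.
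3. C. Bao, C. Ding, F. Feng, and J. Li, *Stratification for nonlinear semidefinite programming*, arXiv:2601.08362, 2026.
4. Z. X. Chan and D. Sun, *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming*, SIAM Journal on Optimization **19** (2008), 370–396.
5. D. Cheung and F. Cucker, *Solving linear programs with finite precision: I. Condition numbers and random programs*, Mathematical Programming **99** (2004), 175–196.
6. J. W. Demmel, *On condition numbers and the distance to the nearest ill-posed problem*, Numerische Mathematik **51** (1987), 251–289.
7. L. Ding and M. Udell, *A strict complementarity approach to error bound and sensitivity of solution of conic programs*, arXiv:2012.00183, 2020.
8. A. L. Dontchev, A. S. Lewis, and R. T. Rockafellar, *The radius of metric regularity*, Transactions of the American Mathematical Society **355** (2003), 493–517.
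9. J. Faraut and A. Korányi, *Analysis on symmetric cones*, Clarendon Press, Oxford, 1994.
10. L. Faybusovich, *Linear systems in Jordan algebras and primal-dual interior-point algorithms*, Journal of Computational and Applied Mathematics **86** (1997), 149–175.
11. J.-P. Haeberly, *Remarks on nondegeneracy in mixed semidefinite–quadratic programming*, manuscript, Fordham University, September 1998.
12. L. Kong, L. Tunçel, and N. Xiu, *Equivalent conditions for Jacobian nonsingularity in linear symmetric cone programming*, Journal of Optimization Theory and Applications **148** (2011), 364–389.
13. M. V. Nayakkankuppam and M. L. Overton, *Conditioning of semidefinite programs*, Mathematical Programming **85** (1999), 525–540.
14. Yu. Nesterov and A. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, SIAM, Philadelphia, 1994.
15. Yu. Nesterov and M. J. Todd, *Self-scaled barriers and interior-point methods for convex programming*, Mathematics of Operations Research **22** (1997), 1–42.
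16. G. Pataki, *Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors*, arXiv:2607.12942, 2026.
17. J. Renegar, *Some perturbation theory for linear programming*, Mathematical Programming **65** (1994), 73–91.
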